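# Cycles and Chaos in Large Bandit Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Many players operate one-arm bandits of a common unknown type. Payoffs are private, while exits are public and irreversible. Salomon showed that the first exits of a large symmetric equilibrium may form a Poisson wave, which can turn out to be empty. We ask when the next waves come. Let $\delta$ be the discount factor and $\mu$ the lowest likelihood ratio of a payoff. Assume $(1+\delta)\mu>1$, two regularity conditions and a high enough prior. Then all equilibria, symmetric or not, asymptotically display an infinite series of Poisson waves, whose dates are driven by an explicit piecewise affine map. If $\delta(1+\delta)\mu^3>1$, then for most priors the waves end up coming every third stage. If $\delta(1+\delta)\mu^3<1$, the dates are chaotic: no two priors share them, they are aperiodic for all but countably many priors, and they have positive entropy for almost every prior.

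KEYWORDS: one-arm bandit, large games, social learning, exit waves, chaos.

## Introduction

Consider a crowd of agents who all try the same risky activity. Each one sees his own results and sees who has given up. An exit is bad news for the others, and a stage at which exits were expected but none occurred is good news. This paper is about the timing of exits that results from these inferences.

The model is due to Rosenberg, Solan and Vieille [RSV07]. When one payoff can be arbitrarily bad news, they show that a fraction of a large population leaves at once and reveals the state, much as in the continuum model of Caplin and Leahy [CL94]. Salomon [Sal] allows for bounded bad news and finds an alternative. Either the revealing exit is only delayed, and the equilibrium is *asymptotically deterministic*, or the expected number of first exits stays bounded. In the second case this number is asymptotically Poisson, provided the equilibrium is symmetric.

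That description stops at the first date at which someone may leave. But a Poisson variable can be zero, and the game then goes on with all its players. At which later dates can the first exit occur? We call the set of these dates the *calendar*.

One might expect a few of the most pessimistic players to be on the verge of leaving at every date. Murto and Välimäki [MV11] obtain such a flow of exits, in the limit of short periods, in a model where players are either informed or uninformed. Random numbers of first movers also appear in the investment games of Chamley and Gale [CG94] and Chamley [Cha04], where private information is received only once. The recent work of Renault, Solan and Vieille [RSV25] on private payoffs concerns two players and reversible choices. To our knowledge, the calendar has not been studied.

We show that the flow is the exception. We work with mild bad news, a case where no asymptotically deterministic equilibrium exists for high priors. Waves are then typically separated by lulls in which nobody leaves. Up to a vanishing error, the lengths of the lulls are the digits of the prior in an expansion of generalized Lüroth type (see [BBDK96]). One inequality decides whether these digits settle on a constant or are chaotic. We also prove that Salomon's Poisson law holds at every date and without symmetry. In particular, his scenario of a fixed group of first leavers does not occur in our range of parameters.

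Chaos is known to arise in games when players follow adaptive rules ([vSS11], [SFG18]). Here the players are Bayesian, forward-looking and in equilibrium, and the conclusion does not rest on a choice of equilibrium. The closest mechanism we know is in the innovation model of Deneckere and Judd [DJ92], where a decaying stock overshoots a threshold and generates piecewise affine dynamics.

Section 1 gives the model and the results. Section 2 explains the mechanism informally, and Section 3 contains the proofs.

## 1 Model and results

### 1.1 Model

The state is High with probability $p_0$ and Low otherwise. We write $\mathbf P_H$ and $\mathbf P_L$ for the conditional probabilities. There are $N$ players. At each *date* $t=0,1,\dots$ (stage $t+1$ in [Sal]), the active players simultaneously choose to stay or to leave for good, and these choices are public. A player who stays receives a private payoff. Given the state, payoffs are i.i.d. across players and dates, with mean $\overline\theta>0$ in the High state and $\underline\theta<0$ in the Low state. Leaving yields zero, and the discount factor is $\delta\in(0,1)$. Equilibrium means Nash equilibrium.

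**Assumption A.** *The private belief after one payoff has a density.*

Under this assumption equilibria exist, and they are in cutoff strategies: a player leaves when his private belief is below a threshold that depends on the public history ([RSV07]; [Sal, Theorem 1.1]).

Let $R$ be the likelihood ratio, High over Low, of one payoff. It is positive, finite and atomless. Let $\mu<1$ and $\nu\in(1,+\infty]$ be its essential infimum and supremum.

**Assumption B.**

1. $(1+\delta)\mu>1$.
2. *For some $\alpha>0$, $\mathbf P_L(R\le\mu(1+u))=O(u^\alpha)$ as $u\to0$.*
3. *$\nu\mu^k\ne1$ for every integer $k\ge1$.*

The first condition says that a single payoff is never very bad news. The other two are regularity conditions. The third holds whenever $\nu=+\infty$, but it excludes symmetric bounds $\nu=1/\mu$.

We measure the prior by
$$x_0=\frac{p_0}{1-p_0}\cdot\frac{\overline\theta}{(1-\delta)|\underline\theta|}.$$
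This is the ratio of the odds of $p_0$ to the odds of the cutoff $p^*$ of [Sal], below which leaving is dominant.

**Conventions.** We always assume A and B, and we only consider *high* priors, meaning that $x_0\ge X$ for a large constant $X$. The letter $C$ denotes constants that may change from line to line. Except in Theorem 1.5, $X$ and $C$ depend only on the payoff distributions and on a positive lower bound for $(1+\delta)\mu-1$. In Theorems 1.3 and 1.4 they also depend on such a bound for $|\delta(1+\delta)\mu^3-1|$. Thus, if $\mu>1/2$ and $\mu\neq2^{-1/3}$, any given prior is high once the players are patient enough.

### 1.2 Calendars

Let $K_t$ be the number of exits at date $t$, and let $\sigma$ be the first date at which someone leaves. Date $t$ is *quiet* if $\sigma\ge t$.

**Definition 1.** *A sequence of equilibria with $N\to+\infty$ is* convergent *if $\mathbf P_L(\sigma=t)$ has a limit for every $t$. Its* calendar *is the set of dates $t_1<t_2<\cdots$ at which this limit is positive. Its* gaps *are the numbers $d_j=t_{j+1}-t_j$.*

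Every sequence of equilibria has a convergent subsequence, so each prior has at least one calendar. The date $t_1$ corresponds to the delay of [Sal].

**Theorem 1.1.** *For every convergent sequence of equilibria there are numbers $\lambda_t\in[0,C]$ such that the law of $K_t$ given $\sigma\ge t$ converges to*

- *the Poisson law of parameter $\lambda_t$ in the Low state,*
- *the Poisson law of parameter $\mu^t\lambda_t$ in the High state.*

*The calendar is $\{t:\lambda_t>0\}$. It is infinite, its gaps are at most $C$, and $1\le x_0\mu^{t_1}\le C$.*

Define $x_{t+1}=\mu x_t\,e^{(1-\mu^t)\lambda_t}$. On the scale of $x_0$, the number $x_t$ is the belief of a player who has had the worst possible news from his payoffs and has seen nobody leave. The *phase* $u_j$ of the $j$-th wave is defined by
$$\frac1{x_{t_j}}=1-\delta\mu+Du_j,\qquad D=(1-\delta\mu)\Big(\frac1\mu-1\Big).\tag{1}$$
For $d\ge1$ we set
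$$\ell_d=\mu^d(\delta+\delta^2+\dots+\delta^{d-1}),\qquad \Lambda_d=\ell_1+\dots+\ell_d,\qquad\Lambda_0=0.$$
Thus $\ell_1=0$, $\ell_2=\delta\mu^2$ and $\ell_3=\delta(1+\delta)\mu^3$.

**Theorem 1.2.** *For every convergent sequence of equilibria and every $j$,*
$$-C\mu^{t_j}\le u_j\le1+C\mu^{t_j},\qquad \big|u_j-\Lambda_{d_j}+\ell_{d_j}u_{j+1}\big|\le C\mu^{t_j}.\tag{2}$$

Condition B1 is equivalent to $\sum_d\ell_d>1$, so finitely many intervals $[\Lambda_{d-1},\Lambda_d]$ cover $[0,1]$. Up to the error in (2), the next gap is the index $d$ of the interval that contains the current phase $u$. For $d\ge2$, the next phase is
$$F(u)=\frac{\Lambda_d-u}{\ell_d}.$$
Waves at consecutive dates require a phase within $C\mu^{t_j}$ of zero.

### 1.3 Cycles and chaos

The long-run behaviour depends on the position of $\ell_3$ with respect to $1$.

**Theorem 1.3.** *Assume $\delta(1+\delta)\mu^3>1$.*

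1. *All gaps are at most $3$. If one gap equals $3$, so do all later ones, and $\lambda_{t_j}\to3\log(1/\mu)$.*
2. *For $v\ge\log X$, the values $\log x_0\ge v$ for which some calendar has no gap equal to $3$ lie in a set of Lebesgue measure at most $Cve^{-v}$.*

The *entropy* of a calendar is $\lim_k\frac1k\log n_k$, where $n_k$ is the number of distinct blocks of $k$ consecutive gaps. It vanishes if the gaps are eventually periodic.

**Theorem 1.4.** *Assume $\delta(1+\delta)\mu^3<1$. There is $\gamma\in(0,1)$ with the following properties.*

1. *If a calendar of $x_0$ and a calendar of $x_0'$ have the same first $J$ dates, then $|\log x_0-\log x_0'|\le C\gamma^J$. In particular, two distinct priors never share a calendar.*
2. *Only countably many priors have a calendar with eventually periodic gaps.*
3. *The priors that have a calendar of entropy less than $h$ form a set of Hausdorff dimension at most $h/\log(1/\gamma)$. Hence, for almost every prior, all calendars have entropy at least $\log(1/\gamma)$.*

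In part of the chaotic region, any pattern of gaps $2$ and $3$ can be forced by a suitable prior.

**Theorem 1.5.** *Assume $\ell_2+\ell_3<1$. There is $T$, depending on $\delta$ and on the payoff distributions, such that the following holds. For all dates $T\le t_1<t_2<\cdots$ with gaps in $\{2,3\}$, there is a prior for which every sequence of equilibria is convergent and has exactly this calendar.*

**Remarks**

- Outside Theorem 1.5, we do not claim that a prior has only one calendar. The results apply to all of them.
- The limit $N\to+\infty$ is taken date by date, and we give no rate of convergence.
- Low priors and the case $(1+\delta)\mu\le1$ are not covered.

### 1.4 Examples

In the examples of [Sal], a payoff plus one is exponential, with rate $r_H<1$ or $r_L>1$. Then $\mu=r_H/r_L$, $\nu=+\infty$ and $\alpha=1$.

For $(r_H,r_L)=(0.9,1.1)$, Assumption B holds when $\delta>2/9$. Theorem 1.4 applies up to $\delta\approx0.941$, and Theorem 1.3 applies beyond this value.

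For $(r_H,r_L)=(0.9,1.5)$, Theorems 1.4 and 1.5 apply to every $\delta>2/3$. With $\delta=0.9$, the map $F$ produces the following gaps.

| Initial phase | First gaps |
|---|---|
| $0.50$ | $3,3,3,3,2,3,3,3,4$ |
| $0.51$ | $3,3,3,3,4,4,2,3,2$ |

For very patient players, the chaotic case is $1/2<\mu<2^{-1/3}$ and the cyclic case is $\mu>2^{-1/3}$.

## 2 Sketch of the proofs

This section is informal. After a change of measure, a player behaves as if the state were Low, each date in the game cost $1$, and leaving cost his current belief on the scale of $x_0$.

Consider the most pessimistic player, whose belief is $x_t$. If he stays, his next payoff is almost surely better news than the worst one. He is then no longer at the bottom of the crowd, and he waits until someone else leaves. An exit has likelihood ratio about $\mu^t$, so it is nearly conclusive. His cost of waiting $w_t$ therefore satisfies, approximately,
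$$w_t=1+\delta e^{-\lambda_t}w_{t+1},\qquad x_{t+1}=\mu e^{\lambda_t}x_t .$$
Equilibrium requires $w_t\le x_t$, with equality when $\lambda_t>0$. The two equations give
$$\frac{w_t}{x_t}=\frac1{x_t}+\delta\mu\,\frac{w_{t+1}}{x_{t+1}},$$
from which $\lambda_t$ has disappeared. So indifference at two consecutive dates forces $x_t=1/(1-\delta\mu)$, whatever the size of the wave.

But $x_t$ falls by discrete steps, and it typically overshoots this value. Indifference today then requires a strict surplus tomorrow, that is, a lull. The depth of the overshoot determines the length of the lull and the depth of the next overshoot. This is the map $F$. It is expanding if $\ell_3<1$, and it has an attracting fixed point if $\ell_3>1$.

Two difficulties remain. In an asymmetric equilibrium, some players could leave with beliefs well above $x_t$. We exclude this by a contraction argument on the cutoffs. Moreover, exits are not exactly conclusive, and an expanding map amplifies errors. We therefore need the errors to have small Lipschitz constants, in addition to being small.

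## 3 Proofs

### 3.1 Preliminary results

#### 3.1.1 Indices and costs

Fix an equilibrium and a player $i$. Suppose that he stays while the others follow their strategies. His *index* $\xi_t$ is $x_0$ times the likelihood ratio of everything he has observed before deciding at date $t$.

For a stopping date $\tau$ we have $x_0\mathbf E_H[\delta^\tau]=\mathbf E_L[\delta^\tau\xi_\tau]$, both variables being zero when $\tau=+\infty$. Leaving at $\tau$ therefore yields the expected payoff
$$(1-p_0)|\underline\theta|\Big(x_0-\mathbf E_L\Big[\sum_{s<\tau}\delta^s+\delta^\tau\xi_\tau\Big]\Big).$$
So the player minimizes a cost under $\mathbf P_L$. With $\mathcal F_t$ denoting his information, the optimal cost from date $t$ is
$$V_t=\min(\xi_t,c_t),\qquad c_t=1+\delta\,\mathbf E_L[V_{t+1}\mid\mathcal F_t].$$
Almost surely, a player who leaves has $\xi_t\le c_t$, and one who stays has $c_t\le\xi_t$.

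We only consider public histories of positive probability. Such a history is an intersection of events that each involve one player. Hence the players' payoffs are independent given the history and the state. Let $a^j$ and $b^j$ be the conditional probabilities that an active player $j$ leaves at the current date, in the High and in the Low state respectively.

The next lemma is a quantitative form of the idea, used in [RSV07] and [Sal], that many exits reveal the state. Put $\rho=\mathbf E_L\sqrt R<1$ and $\hat x=2(1-\rho)^{-2}$.

**Lemma 3.1.** *At every date,*
$$\min(\xi_t,1)\le V_t\le\frac{\sqrt{\xi_t}}{1-\rho}.\tag{3}$$
*A player leaves if $\xi_t<1$ and stays if $\xi_t>\hat x$. At dates $t\ge1$ we have $a^j\le b^j$ and*
$$c_t\le1+\frac{\sqrt{\xi_t}}{1-\rho}\exp\Big(-\eta\sum_{j\ne i}b^j(1-b^j)^2\Big),\tag{4}$$
*where $\eta>0$ depends only on the payoff distributions.*

*Proof.* By conditional independence,
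$$\mathbf E_L\big[\sqrt{\xi_{t+1}}\mid\mathcal F_t\big]=\rho\sqrt{\xi_t}\prod_{j\neq i}\Big(\sqrt{a^jb^j}+\sqrt{(1-a^j)(1-b^j)}\Big).$$
The $j$-th factor is at most $\exp\big(-\frac12(\sqrt{b^j}-\sqrt{a^j})^2\big)\le1$. Leaving as soon as the index is below $1$ costs at most $\sum_{s\ge t}\sqrt{\xi_s}$, which gives the upper bound in (3). The lower bound follows from $c_t\ge1$. These facts imply the two rules.

The likelihood ratio of $j$'s payoffs given the public history is proportional to his private odds. By the Neyman–Pearson lemma, his cutoff rule has the least High probability among the events of Low probability $b^j$. One such event is that his last ratio $R$, which is independent of the history, falls below its $b^j$-quantile.

Call $G(b^j)$ the High probability of this event. The function $G$ is convex, with $G(0)=0$, $G(1)=1$ and $\eta_0=1-2G(1/2)>0$. Thus $b^j-a^j\ge b^j-G(b^j)\ge\eta_0b^j(1-b^j)$, and
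$$\big(\sqrt{b^j}-\sqrt{a^j}\big)^2\ge\tfrac14\eta_0^2\,b^j(1-b^j)^2 .$$
Applying (3) at date $t+1$ gives (4). $\square$

#### 3.1.2 Quiet dates

Let $Z^j_t=\prod_{s=1}^t(R^j_s/\mu)$, where $R^j_s$ is the likelihood ratio of $j$'s $s$-th payoff. We drop the superscript when only the law matters. We have $Z_t\ge1$, $\mathbf E_LZ_t=\mu^{-t}$, and $\mathbf P_L(Z_t<z)>0$ for all $z>1$. Moreover,
$$\mathbf P_L(Z_t\le z)\le C\mu^t(z-1)\qquad(1\le z\le\hat x,\ t\ge1/\alpha).\tag{5}$$
Indeed, let $m=\lceil1/\alpha\rceil$. On this event each of the first $m$ factors is at most $z$, which has probability at most $C(z-1)$ by B2. Independently, the product of the other factors is at most $\hat x$. This has probability at most $\hat x^k\mu^{t-m}$, if $k$ is chosen so that $\mathbf E_LZ_1^{-k}\le\mu$.

Let $n$ be the last date with $x_0\mu^n>\hat x$. By Lemma 3.1 and induction, nobody leaves at dates $t\le n$. *Taking the prior high means taking $n$ large*, and we do so whenever needed.

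Let $A^j_t$ be the event that $j$'s payoffs keep him in at dates $0,\dots,t-1$ when nobody else leaves. Then $\{\sigma\ge t\}=\bigcap_jA_t^j$. These events have positive probability, because a player whose ratios all exceed $1$ has an index at least $x_0$ at quiet dates. Write $a^j_t,b^j_t$ for the exit probabilities at the quiet date $t$, and set
$$\varphi^j_t=\frac{\mathbf P_H(A^j_t)}{\mathbf P_L(A^j_t)},\quad x^N_t=x_0\mu^t\prod_j\varphi^j_t,\quad\lambda^N_t=-\sum_j\log(1-b^j_t),\quad\bar\lambda^N_t=-\sum_j\log(1-a^j_t).$$
Then $1\le\varphi_t^j\le1/\mathbf P_L(A^j_t)$ and $\bar\lambda^N_t\le\lambda^N_t$. At the quiet date $t$, the index of player $i$ is $x^N_tZ^i_t/\varphi^i_t$. We also have
$$x^N_{t+1}=\mu x^N_te^{\lambda^N_t-\bar\lambda^N_t},\qquad\sum_j\big(1-\mathbf P_L(A^j_t)\big)\le\sum_{s<t}\lambda^N_s.\tag{6}$$

Let $z^j_t$ be the essential supremum of $Z^j_t$ on $A^j_t\setminus A^j_{t+1}$, with $z^j_t=1$ if this event is null. The likelihood ratio of $j$'s payoffs is $\mu^tZ^j_t$, so
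$$\mu^tb^j_t\le\varphi^j_ta^j_t\le\mu^tz^j_tb^j_t.\tag{7}$$

From now on we fix a sequence of equilibria. Passing to a subsequence, we assume that $x^N_t,\lambda^N_t,\bar\lambda^N_t$ have limits $x_t,\lambda_t,\bar\lambda_t$ in $[0,+\infty]$. We will see that this agrees with the notation of Section 1. Put $\kappa=((1+\delta)\mu-1)/3$.

**Lemma 3.2.** *For every $t\ge n$ we have $1+2\kappa\le x_t\le C$ and $\lambda_t\le C$. For $N$ large, depending on $t$, every player satisfies $z^j_t\le\hat x$ and*
$$\mathbf P_L(A^j_t\setminus A^j_{t+1})\le C\mu^t(z^j_t-1).\tag{8}$$

*Proof.* The case $t=n$ is clear. Let $t>n$ and assume the claims at dates $n,\dots,t-1$. Then $0<x_t<+\infty$. By (8), $\mathbf P_L(A^j_t)\ge1-C\mu^n$ for all $j$ and large $N$. By (7) and convexity, $\bar\lambda_{t-1}\le\hat x\mu^{t-1}\lambda_{t-1}\le C\mu^n$.

By (6) we can choose a player $j=j(N)$ with $\mathbf P_L(A^j_t)\to1$. For any $z>1$ and large $N$, with positive probability he stays at the quiet date $t-1$ while $Z^j_{t-1}<z$. By (3), this implies
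$$zx^N_{t-1}\ge c_{t-1}\ge1+\delta e^{-\lambda^N_{t-1}}\min(x^N_t/\varphi^j_t,1).$$
Let $N\to+\infty$ and $z\to1$, and multiply by $x_t/x_{t-1}=\mu e^{\lambda_{t-1}-\bar\lambda_{t-1}}$. We obtain
$$x_t\ge\mu+\delta\mu e^{-\bar\lambda_{t-1}}\min(x_t,1)\ge(1+2\kappa)\min(x_t,1).$$
Hence $x_t\ge1+2\kappa$.

For large $N$, each player $j$ therefore has an index at least $(1+\kappa)Z^j_t$ at the quiet date $t$. So $z^j_t\le\hat x$, and (8) follows from (5). In particular $b^j_t\le1/2$.

Suppose $\lambda_t>0$. For large $N$, some player leaves with positive probability, and when he does, $1+\kappa\le\xi_t\le\min(c_t,\hat x)$. Then (4) bounds $\sum_jb^j_t$, and hence $\lambda_t$, by a constant that depends only on $\kappa,\rho,\eta$. We also get $x_t\le2\hat x$ in this case.

Finally, $x_t\le x_{t-1}$ if $\lambda_{t-1}=0$, and $x_t\le2\hat xe^{\lambda_{t-1}}$ otherwise. This bounds $x_t$. None of the constants grows along the induction. $\square$

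From (6) we deduce that
$$\exp\Big(-\sum_{r=t}^{s-1}\lambda_r\Big)\le\mu^{s-t}\frac{x_t}{x_s}\le C\mu^{s-t}\qquad(s\ge t\ge n).\tag{9}$$

#### 3.1.3 After the first exit

**Lemma 3.3.** *Fix $s\ge n$ and $K\ge1$. As $N\to+\infty$,*
$$V_{s+1}\le\min(\xi_{s+1},1)+o(1)\sqrt{\xi_{s+1}},$$
*uniformly over the public histories with $\sigma=s$ and $K_s=K$, and over the remaining players.*

*Proof.* Let $N$ be large. By (7), each exit has a likelihood ratio in $[\mu^s/2,\hat x\mu^s]$. The decisions to stay at date $s$ contribute together a factor in $[1,e^{\lambda^N_s}]$. So a remaining player $j$ has index $x'_jZ^j_{s+1}$, where
$$(\mu^s/C)^K\le x_j'\le(C\mu^s)^K\le1/2 .$$
The essential supremum of $Z_{s+1}$ is $(\nu/\mu)^{s+1}$. Let $K_0$ be the least positive integer with $\nu\mu^{K_0-1}<1$, and put $K_0=+\infty$ if $\nu=+\infty$.

If $K\ge K_0$, all indices are at most $(C\mu^s)^{K_0}(\nu/\mu)^{s+1}$, which is less than $1$ for $n$ large. Then $V_{s+1}=\xi_{s+1}$.

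If $K<K_0$, then $\nu\mu^{K-1}>1$ by B3. For $n$ large, the events $\{Z_{s+1}<2\}$ and $\{(\mu^s/C)^KZ_{s+1}>\hat x\}$ thus both have Low probability at least $2\zeta$, for some $\zeta>0$ independent of $N$. A player leaves on the first event and stays on the second.

By (6), all but a bounded number of players have $\mathbf P_L(A^j_{s+1})\ge1-\zeta$. Those who remain leave at date $s+1$ with a conditional Low probability in $[\zeta,1-\zeta]$. The sum in (4) therefore tends to infinity, uniformly. $\square$

#### 3.1.4 Only the most pessimistic players leave

Let $t\ge n$ be a quiet date, and let $\sigma_i$ be the first exit date among the opponents of $i$ when $i$ stays. Define his *waiting cost*
$$W^i_t(z)=\mathbf E_L\Big[\sum_{s=t}^{\sigma_i}\delta^{s-t}+\delta^{\sigma_i+1-t}\min(\xi_{\sigma_i+1},1)\ \Big|\ \sigma_i\ge t,\ Z^i_t=z\Big].$$

Let $W^N_t(z)$ be the same quantity for a fictitious observer, who has payoffs of his own, watches all $N$ players and is not seen by them. His index at date $t$ is $x_t^Nz$. Since $\min(z\xi,1)\le\min(\xi,1)+z-1$ for $z\ge 1$,
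$$W^N_t(1)\le W^N_t(z)\le W^N_t(1)+z-1.\tag{10}$$
Passing to a subsequence, we assume that $W^N_t(1)\to w_t$ for every $t$.

**Lemma 3.4.** *For every $t\ge n$ we have $\max_jz^j_t\to1$ and $w_t\le x_t$. If $\lambda_t>0$, then $w_t=x_t$.*

*Proof.* Let $z^*=\sup_t\limsup_N\max_jz^j_t$, which is at most $\hat x$.

*Step 1: a player and the observer.* Take any sequence of players $i=i(N)$. Pass to a subsequence along which every $\mathbf P_L(A^i_s)$ converges, and put $\beta=1-\lim_s\lim_N\mathbf P_L(A^i_s)$. Summing (8) gives
$$\beta\le C\mu^n(z^*-1).\tag{11}$$

Give the player and the observer the same future payoffs and the same opponents $j\ne i$. The observer also watches an independent copy of player $i$, conditioned on $A^i_t$. Let $\tau$ be the date at which this copy would leave if nobody else did.

If $\tau>\sigma_i$, the two final indices differ by the factor $\varphi^i_{\sigma_i+1}$, so the two costs differ by at most $\delta^{\sigma_i-t}(1-\mathbf P_L(A^i_{\sigma_i+1}))$. If $\tau\le\sigma_i$, they differ by at most $\sum_{s=\tau}^{\sigma_i}\delta^{s-t}$. Also $\mathbf P_L(\tau\le s)\le1-\mathbf P_L(A^i_{s+1})$. Hence
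$$|W^i_t(z)-W^N_t(z)|\le2\sum_{s\ge t}\delta^{s-t}\big(1-\mathbf P_L(A^i_{s+1})\big)\,\mathbf P_L(\sigma_i\ge s\mid\sigma_i\ge t).$$
By (9), the limit of the last probability is at most $C\mu^{s-t}/(1-\beta)$. Dominated convergence gives
$$\limsup_N\ \sup_z|W^i_t(z)-W^N_t(z)|\le C\beta.\tag{12}$$

*Step 2: a player who stays.* By (6) and a diagonal argument, we can choose $i(N)$ with $\beta=0$. Fix $z>1$ and condition on the event $\{\sigma\ge t,\ Z^i_t<z\}$, whose probability stays away from zero.

For any fixed $T$, with conditional probability tending to one, this player does not leave at a quiet date up to $T$. Once an opponent has left, his continuation cost is at least $\min(\xi,1)$. Let $N$ and then $T$ tend to infinity. By (10) and (12), his conditional expected cost is at least $w_t-o(1)$. It is also at most $zx^N_t$, because $V_t\le\xi_t$. Letting $z\to1$ gives $w_t\le x_t$.

*Step 3: a player who leaves.* Now let $i(N)$ leave at the quiet date $t$ with positive probability, and suppose that $z^i_t\to z$ along a subsequence. He leaves with values of $Z^i_t$ arbitrarily close to $z^i_t$. He could instead wait until date $\sigma_i+1$ and then play optimally.

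This alternative costs at most $W^i_t(Z_t^i)+o(1)$. Indeed, Lemma 3.3 applies when $\sigma_i\le T$ and at most $K$ players leave at $\sigma_i$. The remaining contribution is arbitrarily small, uniformly in large $N$, if $T$ and then $K$ are large. To see this, use discounting, the tightness of the number of exits at each date, and the Cauchy–Schwarz inequality with (3) and $\mathbf E_L[\xi_{\sigma_i+1}\mathbf 1_{\sigma_i<\infty}\mid\mathcal F_t]\le\xi_t\le\hat x$.

Since leaving is optimal, (10) and (12) yield
$$(1-\beta)x_tz\le w_t+z-1+C\beta.\tag{13}$$
As $w_t\le x_t$, this gives $(x_t-1)(z-1)\le C\beta$. By Lemma 3.2 and (11),
$$2\kappa(z-1)\le C\mu^n(z^*-1).$$
Choose $i(N)$ and the subsequence so as to attain $\limsup_N\max_jz^j_t$, and take the supremum over $t$. For $n$ large, this forces $z^*=1$.

Consequently $\beta=0$ and $z=1$ for every sequence of players. If $\lambda_t>0$, Step 3 applies, and (13) reads $x_t\le w_t$. $\square$

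### 3.2 Main theorems

#### 3.2.1 Theorem 1.1

*Proof.* By Lemma 3.4 and (8), $\max_jb^j_t\to0$ and $\max_j\varphi^j_t\to1$. By (7), $a^j_t=(\mu^t+o(1))b^j_t$ uniformly in $j$. Given the state and $\sigma\ge t$, the number $K_t$ is a sum of independent Bernoulli variables. The two Poisson limits follow, and $\bar\lambda_t=\mu^t\lambda_t$. So the recursion for $x_t$ is that of Section 1.2.

We have $\mathbf P_L(\sigma\ge t)\to\exp(-\sum_{s<t}\lambda_s)$. For a convergent sequence of equilibria, the $\lambda_t$ therefore do not depend on the subsequences extracted above, and the calendar is $\{t:\lambda_t>0\}$.

Outside the calendar $x_{t+1}=\mu x_t$, while $1\le x_t\le C$ for all $t\ge n$. This proves the remaining claims. $\square$

#### 3.2.2 Theorem 1.2

Put $y_t=1/x_t$, which lies in $[1/C,1]$ for $t\ge n$. Then
$$\lambda_t=\frac1{1-\mu^t}\log^+\frac{y_t}{\mu y_{t+1}}.\tag{14}$$
Suppose that the observer starts at date $t$ with $z=1$, and that the first exits are $K$ exits at date $s$. His next index is asymptotically distributed as $x_{s+1}\mu^{sK}Z_{s+1-t}$. Define
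$$q_{t,s}=\exp\Big(-\sum_{r=t}^{s-1}\mu^r\lambda_r\Big),\qquad m_{t,s}=\sum_{K\ge1}e^{-\lambda_s}\frac{\lambda_s^K}{K!}\,\mathbf E_L\min\Big(\frac{\mu^{sK}Z_{s+1-t}}{y_{s+1}},1\Big).$$
Dominated convergence gives
$$w_t=\sum_{s\ge t}\delta^{s-t}e^{-\lambda_t-\dots-\lambda_{s-1}}(1+\delta m_{t,s}).$$
Since $y_te^{-\lambda_t-\dots-\lambda_{s-1}}=\mu^{s-t}y_sq_{t,s}$, we get $w_ty_t=S_t+e_t(y)$, where
$$S_t=\sum_{s\ge t}(\delta\mu)^{s-t}y_s,\qquad e_t(y)=\sum_{s\ge t}(\delta\mu)^{s-t}y_s\big(q_{t,s}(1+\delta m_{t,s})-1\big).$$
Through (14), these formulas define $e_t(y)$ for any sequence $y$ with values in $[1/C,1]$.

**Lemma 3.5.** *For any two such sequences,*
$$|e_t(y)|\le C\mu^t,\qquad|e_t(y)-e_t(y')|\le C\mu^t\sum_{k\ge0}(\delta\mu)^k|y_{t+k}-y'_{t+k}|.\tag{15}$$

*Proof.* The number $\lambda_s$ is a bounded Lipschitz function of $(y_s,y_{s+1})$. For $K\ge1$ we have $\mathbf E_L[\mu^{sK}Z_{s+1-t}]\le\mu^{t-1}$. So each expectation in $m_{t,s}$ is at most $C\mu^t$, and is $C\mu^t$-Lipschitz in $y_{s+1}$. The Poisson law is Lipschitz in its parameter for the total variation distance. Hence $m_{t,s}\le C\mu^t$, and $m_{t,s}$ is $C\mu^t$-Lipschitz in $(y_s,y_{s+1})$.

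Moreover $|q_{t,s}-1|\le C\mu^t$ and $|q_{t,s}-q'_{t,s}|\le\mu^t\sum_{r=t}^{s-1}|\lambda_r-\lambda'_r|$. Summing over $s$, with $1-\mu<\delta\mu<\mu$, gives (15). $\square$

*Proof of Theorem 1.2.* Lemma 3.4 says that $S_t+e_t\le1$ for $t\ge n$, with equality on the calendar. Let $t=t_j$, so that $t>n$. Then
$$y_t=S_t-\delta\mu S_{t+1}\ge1-\delta\mu-C\mu^t,$$
$$\mu y_t\le y_{t-1}=S_{t-1}-\delta\mu S_t\le1-\delta\mu+C\mu^t.$$
By (1), these are the two bounds on $u_j$.

Between two waves,
$$y_s=\mu^{t_{j+1}-s}\,y_{t_{j+1}}\qquad(t_j<s\le t_{j+1}).\tag{16}$$
With $d=d_j$, this gives $S_{t_j}=y_{t_j}+\ell_dy_{t_{j+1}}+(\delta\mu)^dS_{t_{j+1}}$, that is,
$$y_{t_j}=1-(\delta\mu)^d-\ell_dy_{t_{j+1}}+(\delta\mu)^de_{t_{j+1}}-e_{t_j}.$$

For $d\ge2$ we have $\ell_d=\mu\big(\ell_{d-1}+(\delta\mu)^{d-1}\big)$. By induction,
$$1-(\delta\mu)^d-(1+\ell_d)(1-\delta\mu)=D\Lambda_d.$$
Substituting (1), we obtain
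$$u_j=\Lambda_{d_j}-\ell_{d_j}u_{j+1}+\varepsilon_j(y),\qquad\varepsilon_j(y)=\frac{(\delta\mu)^{d_j}e_{t_{j+1}}(y)-e_{t_j}(y)}D.\tag{17}$$
The function $\varepsilon_j$ satisfies both bounds of (15) with $t=t_j$. This proves (2). $\square$

Since the $\ell_d$ are bounded, (2) implies
$$\Lambda_{d_j-1}-C\mu^{t_j}\le u_j\le\Lambda_{d_j}+C\mu^{t_j},\qquad\Lambda_{d_j-1}\le1+C\mu^{t_j}.\tag{18}$$

#### 3.2.3 Theorem 1.3

*Proof.* We have $\ell_3>1$ and $\ell_2>\ell_3/2$, so $\Lambda_3>3/2$. By (18), all gaps are at most $3$.

If $d_j=3$, then (2) gives $\ell_3(1-u_{j+1})\le1-\ell_2+C\mu^{t_j}$. Thus
$$u_{j+1}\ge\ell_2+(1-\ell_2)(1-1/\ell_3)-C\mu^{t_j}.$$
By (18), this rules out $d_{j+1}\le2$. So all later gaps equal $3$, and $u_{j+1}=(\Lambda_3-u_j)/\ell_3+o(1)$. As $\ell_3>1$, the phases converge. Therefore
$$\mu^3\exp\big((1-\mu^{t_j})\lambda_{t_j}\big)=x_{t_{j+1}}/x_{t_j}\longrightarrow1,$$
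which proves the first part.

Suppose now that no gap equals $3$. Let $g(u)=\ell_2(1-u)$, a contraction of ratio at most $\mu^2$.

- If the gaps begin with $k\ge0$ terms equal to $2$ followed by a $1$, then $|u_{k+1}|\le C\mu^{t_1}$, and (2) gives $|u_1-g^k(0)|\le C\mu^{t_1}$.
- If all gaps equal $2$, then $u_1$ is within $C\mu^{t_1}$ of the fixed point of $g$.

The points $g^k(0)$ converge geometrically to this fixed point. So, for a given $t_1$, the phase $u_1$ lies in a set of measure at most $Ct_1\mu^{t_1}$.

For a given $t_1$, the number $\log x_0=t_1\log(1/\mu)+\log x_{t_1}$ is a $C$-Lipschitz function of $u_1$. It remains to sum over the dates $t_1$ with $t_1\log(1/\mu)\ge v-C$. $\square$

#### 3.2.4 Theorem 1.4

*Proof.* Let $\ell^*=\max(\ell_3,(1+\mu)/2)<1$. Every gap $d$ that occurs satisfies $\ell_d\le\ell^*$. This is clear for $d\le3$. For $d\ge4$, (18) gives
$$\ell_d\le\mu(\ell_{d-1}+\ell_2)\le\mu\Lambda_{d-1}\le\mu+C\mu^{t_1}\le\ell^*.$$
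Put $\gamma=(1+\ell^*)/2$, which exceeds both $\ell^*$ and $\mu$.

Consider two limits $y,y'$ whose calendars share the dates $t_1,\dots,t_J$. Set $\Delta_j=|u_j-u'_j|\le2$ and
$$M=\max\Big(2,\ \max_{j\le J}\gamma^{j-J}\Delta_j\Big).$$
For $j\le J$ and $k\ge0$ we claim that
$$|y_{t_j+k}-y'_{t_j+k}|\le M\gamma^{J-j-k}.$$
If $t_j+k\le t_J$, this follows from (16) and $D<1$, because the first wave at or after $t_j+k$ has rank at most $j+k$. Otherwise $k>J-j$, and the right side exceeds $1$.

By (15) and (17), for $j<J$,
$$\Delta_j\le\Big(\frac{\ell^*}\gamma+C\mu^{t_1}\sum_{k\ge0}(\mu/\gamma)^k\Big)M\gamma^{J-j}.$$
For high priors the bracket is less than $1$. Since $\Delta_J\le2$, we conclude that $M=2$. Thus $\Delta_1\le2\gamma^{J-1}$, and the first part follows from $x_0=\mu^{-t_1}x_{t_1}$.

There are countably many calendars with eventually periodic gaps, and each belongs to at most one prior. This is the second part.

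If a calendar has entropy less than $h$, then for some $k$ all its blocks of $k$ gaps lie in a set $B$ of at most $e^{hk}$ blocks. There are countably many triples $(t_1,k,B)$. For each triple and each $m$, the first part covers the corresponding values of $\log x_0$ by at most $e^{hkm}$ sets of diameter at most $C\gamma^{km}$. The bound on the dimension follows. Sets of dimension less than $1$ are Lebesgue null, so letting $h$ increase to $\log(1/\gamma)$ completes the proof. $\square$

#### 3.2.5 Theorem 1.5

*Proof.* Constants may now depend on $\delta$. Fix the dates $t_j$, with $t_1$ large and gaps $d_j\in\{2,3\}$.

*Construction of the prior.* Let $\zeta=\ell_2(1-\Lambda_3)/2$ and $I=[\zeta,\Lambda_3]$. Through (1) and (16), each $u\in I^{\mathbf N}$ defines a sequence $y(u)$ on the dates $s\ge t_1$. Set
$$(\Psi u)_j=\Lambda_{d_j}-\ell_{d_j}u_{j+1}+\varepsilon_j(y(u)).$$

By B1, $\ell_3>\ell_2$. Hence, for $d\in\{2,3\}$, the map $u\mapsto\Lambda_d-\ell_du$ sends $I$ into $[\Lambda_{d-1}+2\zeta,\ \Lambda_d-\ell_2\zeta]$. By (15), for $t_1$ large, $\Psi$ is a contraction of $I^{\mathbf N}$ for the supremum norm.

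Let $u^*$ be its fixed point, and let $y^*=y(u^*)$. Each $u^*_j$ lies in $[\Lambda_{d_j-1},\Lambda_{d_j}]$, at distance at least $\zeta'=\ell_2\zeta/2$ from the endpoints. We choose $x_0=\mu^{-t_1}/y^*_{t_1}$, which is high when $t_1$ is large.

*All equilibria have this limit.* Take a convergent sequence of equilibria for this prior. Call $y$ its limit, $t'_j$ its dates and $u_j$ its phases.

We have $y_{t'_1}=\mu^{t_1-t_1'}y^*_{t_1}$. By Theorems 1.1 and 1.2, this number is within $C\mu^{t_1}$ of the interval $[1-\delta\mu,(1-\delta\mu)/\mu]$. The number $y^*_{t_1}$ lies inside this interval, at a distance from the endpoints that is bounded below independently of $t_1$. Hence $t'_1=t_1$ and $u_1=u_1^*$.

Let $J\le+\infty$ be the first rank at which the gaps differ. For $j\le J$, put $\Delta_j=|u_j-u_j^*|$. If $J$ is finite, (18) gives $\Delta_J\ge\zeta'/2$.

Choose $\omega$ with $\delta\mu<\omega<\sqrt\delta\,\mu$. Since $\ell_d\ge(\sqrt\delta\,\mu)^d$ for $d\ge2$, we have $\chi=\max_{d=2,3}\omega^d/\ell_d<1$. Let
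$$M=\sup_{j\le J}\omega^{t_j}\Delta_j<+\infty .$$
Then $|y_s-y^*_s|\le CM\omega^{-s}$ for all $s\ge t_1$. Up to date $t_J$ this follows from (16). After $t_J$ it follows from $|y_s-y_s^*|\le1\le2\Delta_J/\zeta'$.

Both $u$ and $u^*$ satisfy (17) with the same gaps for $j<J$. Using (15) and $\delta\mu<\omega$, we get
$$\ell_{d_j}\Delta_{j+1}\le\Delta_j+C\mu^{t_1}M\omega^{-t_j},$$
and therefore
$$\omega^{t_{j+1}}\Delta_{j+1}\le\chi(1+C\mu^{t_1})M .$$
Since $\Delta_1=0$, and $\chi(1+C\mu^{t_1})<1$ for $t_1$ large, we must have $M=0$. So $J=+\infty$ and $y=y^*$.

By (14), all convergent sequences of equilibria have the same intensities $\lambda_t$, and their calendar is the prescribed one. Since every sequence of equilibria has a convergent subsequence, every sequence is convergent. $\square$
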